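# Polynomial-Time Recovery in Deep Sparse Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of sparse matrices describe fast transforms, hierarchical representations and pruned linear networks. When the supports are unknown, efficient recovery of the factors has been proved only for shallow products, or for sign matrices at depths below the square root of the dimension. We study a dense $k\times k$ latent relation matrix multiplied on both sides by random sparse factors with order $s$ nonzero entries per row, where $\operatorname{polylog}k\le s\le k^{1/2-\gamma}$ and $\gamma>0$ is any small constant. For general real weights, we recover every factor in polynomial time, without initialisation, whenever each factor has $sk^\gamma$ more rows than columns. This reaches depths of order $k^{1-\gamma}/s$. Both the row surplus and the depth are optimal up to the factor $k^\gamma$, even among estimators of unlimited computational power. For bounded integer weights, the factors may be square and the depth may be $\exp(s^{\Omega(1)})$, which exceeds every polynomial in $k$.

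## 1 Introduction

A sparse tri-factorisation $R=ASB^T$ explains a data matrix through sparse codes $A,B$ and a latent relation matrix $S$. Mu (2026) analysed its recovery by reducing it to two dictionary learning problems, and proposed multi-factor models as the next target. We take up that problem and consider
$$R=A_1A_2\cdots A_L\,S\,B_M^T\cdots B_2^TB_1^T. \tag{1}$$
The question is how deep such a product can be while its factors remain efficiently recoverable.

Depth creates two difficulties. First, the singular values of a long product spread over exponentially many scales, and correlations between its rows stop revealing the outer factor. Second, a deep model of bounded width has nearly square factors. Recovering one of them is a dictionary learning problem with only $1+o(1)$ samples per atom. Our contributions are as follows.

- **Real weights (Theorem 9).** A polynomial-time algorithm recovers all factors of (1) when each has a surplus of $sk^\gamma$ rows. The depth can be of order $k^{1-\gamma}/s$.
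- **Integer weights (Theorem 10).** No surplus is needed. All factors are recovered exactly up to depth $\exp(s^{\gamma/200})$, in time polynomial in the dimension and the depth.
- **Limits (Theorem 11).** For continuous weights, an average surplus of order $s$ is necessary, so the depth cannot exceed $O(k/s)$. For any weights, it cannot exceed $\exp(O(s))$.

## 2 Background and Related Work

### 2.1 Two-factor and Tri-factorisation Models

Provable dictionary learning algorithms include those of Spielman et al. (2012), Arora, Ge and Moitra (2014), and Agarwal et al. (2017). The last two cluster a correlation graph of the samples. For $L=M=1$, the exact recovery theorem of Mu (2026) needs accurate initial dictionaries and $s=O(k^{1/3})$, and its probability bound is informative only with at least order $k^2$ rows. In the same case, Theorem 9 needs no initialisation and only $k+sk^\gamma$ rows.

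### 2.2 Deep Models

The closest earlier work is by Neyshabur and Panigrahy (2013), who adapt a method of Arora, Bhaskara, Ge and Ma (2014). They factor products of square random sparse sign matrices by rounding $RR^T$, for $k^{o(1)}\le s\le\tilde O(k^{1/6})$ and depth $\tilde O(\sqrt k/s)$. They ask about other distributions and sparser factors.

Ba (2018) treats real weights, assuming accurate initial estimates. Malgouyres and Landsberg (2019) give conditions for stable identifiability, and Zheng et al. (2023) give an efficient algorithm for known butterfly supports. The survey of De Handschutter et al. (2021) notes how few results address the identifiability of deep factorisations directly.

### 2.3 Techniques

Our regularisation level, and its stability under random maps, come from sketching (Cohen et al., 2015, 2017). Our clustering step follows the correlation-graph methods above. The resolvent estimate in Appendix B.4 is a weak local law, proved by the method of Erdős et al. (2013); see also Che and Lopatto (2019). The norm (5) is a block version of the Pietsch factorisation norm. Leave-one-out sequences are an established tool of analysis (Ma et al., 2020). Our algorithm computes them.

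## 3 Problem Description

### 3.1 Notations

We write $y_i$ for row $i$ of $Y$, $Y_I$ for the rows indexed by $I$, $G_{\Omega\Omega}$ for a principal submatrix, and $Y^+$ for the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral. For $N\succeq0$, the notation $N'=(1\pm\delta)N$ means $(1-\delta)N\preceq N'\preceq(1+\delta)N$. It implies
$$|x^T(N'-N)y|\le\delta\,(x^TNx)^{1/2}(y^TNy)^{1/2}. \tag{2}$$

Fix $K\ge2$ and $0<\gamma\le1/4$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and $\gamma$. Throughout, $k$ is sufficiently large.

### 3.2 Relation Generative Model

In (1), let $L,M\ge1$, $A_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$ and $B_\ell\in\mathbb R^{m_{\ell-1}\times m_\ell}$, where
$$Kk\ge n_0\ge\dots\ge n_L=k,\qquad Kk\ge m_0\ge\dots\ge m_M=k.$$
The *surplus* of a factor is its number of rows minus its number of columns.

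**Assumption 1 (Sparse Factors).** All entries of all $A_\ell$ and $B_\ell$ are independent. Each is zero with probability $1-s/k$. Otherwise it is a copy of a symmetric random variable $\xi$ with $1\le|\xi|\le K$. Moreover,
$$(\log k)^{400/\gamma}\le s\le k^{1/2-\gamma}.$$

**Assumption 2 (Latent Relations).** The matrix $S$ is deterministic, and $\|S\|\le K$. Its rows and columns have norm at least 1. Inner products of distinct rows, and of distinct columns, are at most $s^{-\gamma}$ in absolute value.

Two factorisations are *equivalent* if one is obtained from the other by inserting pairs $QQ^{-1}$ between consecutive matrices, where each $Q$ is a scaled permutation matrix. The algorithms receive $R$ and the parameters $K,\gamma,s,k,L,M$.

**Remarks.** The matrix $S$ may be singular. Taking $S=\mathrm{Id}$ and equal widths gives a plain product of square sparse matrices. Compared with Mu (2026), we allow more coherence. We also use Bernoulli supports and symmetric weights, bound $\|S\|$, and exclude very small $s$.

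We use the parameters
$$u=\lfloor s^{\gamma/100}\rfloor,\quad \rho=u^{-7},\quad \varepsilon=u^{-3},\quad r=\lceil\rho k\rceil,\quad h=s^{1-\gamma},\quad \Delta=\lceil sk^\gamma/2\rceil,\quad \alpha=u^5k/\Delta .$$
They satisfy $u\ge\log^3k$, $s\ge u^{400}$ and $k\ge s^{2+4\gamma}\ge u^{400}s^2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cu}$. Any $\exp(O(\log^2k))$ such events hold simultaneously w.o.p.

## 4 A Whitening Strategy for Depth

We remove one factor at a time, which rescales the rows of the next factor. Accordingly, a *layer* is an $n\times p$ matrix $W$, with $k\le p\le n\le Kk$, of the form
$$W=(s\,\mathbb E\xi^2)^{-1/2}\operatorname{diag}(d_1,\dots,d_n)\,A .$$
Here $A$ follows Assumption 1, and the $d_i>0$ are deterministic, with $\max d_i\le2\min d_i$ and $\sum d_i^2=k$. Thus $\mathbb EW^TW=\mathrm{Id}$, and nonzero entries have size $\asymp s^{-1/2}$. We denote the support of row $i$ by $\Omega_i$ and that of column $a$ by $\mathcal C_a$.

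For a matrix $T$ of rank greater than $r$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define
$$\lambda(T)=\frac1r\sum_{j>r}\sigma_j^2,\qquad \Gamma(T)=T^TT+\lambda(T)\,\mathrm{Id},\qquad P(T)=T\,\Gamma(T)^{-1}T^T .$$
Then
$$0\preceq P(T)\preceq\mathrm{Id},\qquad r/2\le\operatorname{tr}P(T)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda(T)}\le2r. \tag{3}$$
For the lower bound on the trace, use the first $r$ terms if $\sigma_r^2\ge\lambda(T)$, and the remaining terms otherwise.

We call $T$ *flat* if its rank exceeds $r$ and $P=P(T)$ satisfies
$$\rho/C_*\le P_{aa}\le C_*\rho,\qquad |P_{ab}|\le C_*\varepsilon\rho\quad(a\ne b), \tag{4}$$
where $C_*$ is a large constant. Flatness is unaffected by scalar multiples and by signed permutations of the rows.

We show that $W$ can be recovered from $WT$ when $T$ is flat. We also show that one random layer turns *any* fixed matrix of rank above $r$ into a flat matrix, however ill-conditioned it is. Flatness is therefore renewed at every layer, and its constants do not deteriorate with depth. Every matrix $T$ below has at most $Kk$ columns.

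## 5 Algorithmic Framework

The input to the first two algorithms is $Y=WT$. In a graph, call a vertex set $\mathcal C$ a *cluster* if:

- $|\mathcal C|\ge s/2$;
- each vertex of $\mathcal C$ is adjacent to all but at most $h$ of the others in $\mathcal C$;
- each vertex outside $\mathcal C$ has at most $h$ neighbours in $\mathcal C$.

**Algorithm 1 (Coarse Estimation).**

1. For $i\ne j$, put $\omega_{ij}=y_i\,\Gamma(Y_{[n]\setminus\{i,j\}})^{-1}y_j^T$. Join $i$ and $j$ if $|\omega_{ij}|\ge\rho/(s\sqrt u)$.
2. For each tuple of $t_0=\lceil3/\gamma\rceil+1$ vertices, form its common neighbourhood. Take the set of vertices with more than $h$ neighbours in it, and keep this set if it is a cluster.
3. For each distinct cluster $\mathcal C$ found, choose $i_0\in\mathcal C$. Form a column supported on $\mathcal C$, whose entry $i$ is the median of $\omega_{ij}/\omega_{i_0j}$ over $j\in\mathcal C\setminus\{i,i_0\}$. Normalise it to unit length.

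The refinement uses only the resulting sign pattern $\Sigma=s^{-1/2}\operatorname{sign}(W)$. For a matrix $Z$ with rows indexed by $J$, define
$$\nu_J(Z)^2=\min\Big\{\sum_a\operatorname{tr}N_a:\ ZZ^T\preceq\sum_aN_a,\ \ N_a\succeq0\text{ supported on }(\mathcal C_a\cap J)^2\Big\}. \tag{5}$$
Let $C_0$ be a sufficiently large constant.

**Algorithm 2 (Leave-two-out Refinement).** This computes an estimate $\hat W^{I,t}$ from $Y_I$ and $\Sigma_I$ alone. If $t=0$, return $\Sigma_I$. Otherwise, for each pair $\{i,j\}\subset I$, put $J=I\setminus\{i,j\}$ and do the following.

1. Set $V=Y_I\Gamma(Y_J)^{-1/2}$ and $\Phi=\Sigma_J^TV_J$.
2. Minimise $\nu_J(V_J-\hat W^{J,t-1}X)^2$ over $X$. With $G=X\Phi^T$, the constraints are
$$\|X\|\le C_0,\qquad \rho/C_0\le G_{aa}\le C_0\rho,\qquad |G_{ab}|\le\rho/u^2\quad(a\ne b). \tag{6}$$
3. For $l\in\{i,j\}$, put $\tilde w_l=(v_l\Phi^T)_{\Omega_l}(G_{\Omega_l\Omega_l})^{-1}$.
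4. For $a\in\Omega_i\cap\Omega_j$, put $\theta_{ija}=\min(|\tilde w_{ia}/\tilde w_{ja}|,C_0)$, and define $\theta_{jia}$ likewise.

Set $\theta_{iia}$, and any undefined ratio, to 1. Return the matrix with the support of $\Sigma_I$ and entries $\Sigma_{ia}\operatorname{mean}_{j\in\mathcal C_a\cap I}\theta_{ija}$.

**Algorithm 3 (One Factor, to Accuracy $\eta$).**

1. Round the entries of $Y$ to a grid of mesh $2^{-k^3}$ with a uniformly random offset, obtaining $Y^\circ$.
2. Run Algorithm 1 on $Y^\circ$. Apply a uniformly random signed permutation to the resulting columns, and form $\Sigma$.
3. Compute $\hat W=\hat W^{[n],t_1}$ from $Y^\circ$, where $t_1=\lceil60/\gamma\rceil$.
4. Let $V=Y\Gamma(Y^\circ)^{-1/2}$ and $\Psi(W',U')=W'U'$. Restrict $W'$ to the support of $\Sigma$, and freeze one nonzero entry per column at its value in $\hat W$. From $z_0=(\hat W,\hat W^+V)$, perform $k^4+\lceil\log_2(1/\eta)\rceil$ steps of
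$$z\leftarrow z-\Psi'(z_0)^+\big(\Psi(z)-V\big),$$
where $\Psi'$ is the derivative in the free variables.
5. Return the first component of $z$, with its columns normalised.

**Algorithm 4 (Deep Factorisation).**

1. Starting from $Y=R$, repeat $L-1$ times: estimate the outer factor $\hat A_\ell$ by Algorithm 3, and replace $Y$ by $\hat A_\ell^+Y$.
2. Starting from $R^T$, do the same $M-1$ times.
3. Remove all these factors from $R$ by their pseudo-inverses, obtaining $R'$.
4. Estimate $\hat A_L$ from $R'$ and $\hat B_M$ from $R'^T$. Set $\hat S=\hat A_L^+R'(\hat B_M^+)^T$.

## 6 Properties of Problem Matrices

Here $W$ is an $n\times p$ layer, and $I\subset[n]$ is any fixed set omitting at most $\log k$ rows. The proofs are in Appendix B.

**Lemma 3 (Stable Whitening).** For fixed $T$ of rank greater than $r$, w.o.p. $W_IT$ has rank greater than $r$, and $\Gamma(W_IT)=(1\pm C\varepsilon)\Gamma(T)$.

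**Lemma 4 (Renewal of Flatness).** For fixed $T$ of rank greater than $r$, the matrix $WT$ is flat w.o.p. If $p=k$ and $S$ satisfies Assumption 2, then $SW^T$ and $S^TW^T$ are flat w.o.p.

**Lemma 5 (Supports).** The following hold w.o.p.

- (a) All $|\Omega_i|$ and $|\mathcal C_a|$ lie in $[s/2,2Ks]$.
- (b) For all $i,a$, at most $h$ rows $j\in\mathcal C_a\setminus\{i\}$ satisfy $\Omega_i\cap\Omega_j\not\subset\{a\}$.
- (c) For every set of $u$ rows, fewer than $u^2/8$ of the sets $\mathcal C_a$ meet it at least twice.

**Lemma 6 (Left Inverse).** If $n-p\ge sk^\gamma$, then w.o.p. $W_I$ has a left inverse $W_I^-$ with $\|W_I^-\|\le k$ and
$$\|W_I^-x\|^2\lesssim\alpha\|x\|^2\quad\text{for every $a$ and every $x$ supported on }\mathcal C_a\cap I .$$

**Remarks.** The squared inverse norm of a random matrix with surplus $\Delta$ is typically of order $(k/\Delta)^2$. On the column supports, Lemma 6 gives only the first power of $k/\Delta$. This saving is what permits a nearly optimal surplus.

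## 7 Main Results

### 7.1 Recovery of One Factor

In both propositions, $Y=WT$, where $W$ is a layer and $T$ is fixed and flat. They are proved in Appendices C and D.

**Proposition 7 (Coarse Recovery).** W.o.p., up to a signed permutation of its columns, the output of Algorithm 1 has entries $(1+O(1/u))w_{ia}$.

Let $D^I$ be diagonal, with $1/D^I_{aa}=\operatorname{mean}_{j\in\mathcal C_a\cap I}(\sqrt s\,|w_{ja}|)^{-1}$, where an empty mean is 1. Then $D^I_{aa}\asymp1$. Put $\bar W^I=W_I(D^I)^{-1}$.

**Proposition 8 (Refinement).** If $n-p\ge sk^\gamma$ and Algorithm 2 receives the true sign pattern, then
$$\mathbb E\|\hat W^{[n],t_1}-\bar W^{[n]}\|_F^2\lesssim k^{-28}.$$

### 7.2 Recovery of All Factors

**Theorem 9 (Real Weights).** Suppose Assumptions 1 and 2 hold and every sparse factor has surplus at least $sk^\gamma$. With probability at least $1-1/k$, there is a factorisation equivalent to (1) with the following property. For every $0<\eta<1/2$, Algorithm 4 returns each of its matrices with Frobenius error at most $\eta$, using $k^C\log(1/\eta)$ real arithmetic operations and square roots.

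**Proof Sketch.** Lemma 4 makes the matrix behind each outer factor flat. In Algorithm 2, fitting the inner matrix multiplies the squared error by about $k/\Delta$. Estimating the omitted rows then multiplies it by about $s/k$, because those rows are independent of the fit. The product is about $k^{-\gamma}$, so a bounded number of levels reaches the region where Newton's method converges. The full proof is in Appendix E.

**Theorem 10 (Integer Weights).** Suppose Assumptions 1 and 2 hold, $\xi$ is integer-valued with known variance, and $S$ is rational. Let $L+M\le\exp(s^{\gamma/200})$, with no condition on the surpluses. A randomised algorithm returns a factorisation exactly equivalent to (1) with probability at least $1-\exp(-s^{\gamma/200})$. Its running time is polynomial in $k$, $L+M$ and the bit size of $S$.

**Remarks.** The proof, also in Appendix E, replaces the refinement by rounding. If Assumption 2 is weakened to $\operatorname{rank}S>r$, the same proof recovers every sparse factor except $A_L$ and $B_M$. The number of recovered weights can far exceed the number of entries of $R$. This is possible because the bit length of those entries grows with the depth.

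### 7.3 Limits of Recovery

**Theorem 11 (Necessary Conditions).** Suppose Assumption 1 holds. Consider any measurable, possibly randomised, estimator of (1) up to equivalence.

- (a) Suppose $\xi$ has a density and the average surplus is at most $s/3$. Then, for some $S$ satisfying Assumption 2, the estimator succeeds with probability at most $e^{-k}$. The surplus condition holds automatically if $L+M\ge6Kk/s$.
- (b) If $L\ge e^{3Ks}$, then for every $\xi$ and $S$ the estimator succeeds with probability $o(1)$.

**Remarks.** The proof is in Appendix F. Letting $\eta\to0$ in Theorem 9 gives an exact estimator, and that theorem allows $L=\lfloor(K-1)k/\lceil sk^\gamma\rceil\rfloor$. Its surplus and depth are therefore optimal up to a factor $O(k^\gamma)$.

## 8 Conclusion and Future Works

For random sparse factors with real weights, efficient recovery is possible at nearly every depth that parameter counting permits. With integer weights, it is possible at superpolynomial depth.

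The results are asymptotic, and we have not optimised the exponents. They concern exact observations and the planted factorisation; we do not assert uniqueness among all sparse factorisations. We leave open recovery under noise, sparsity above $\sqrt k$, and efficient recovery of square factors with continuous weights when $S$ is known.

## Appendix A. Used Existing Results

**Bernstein's inequality** (Tropp, 2012). Let $X_i$ be independent centred matrices of dimensions $k^{O(1)}$. Suppose $\|X_i\|\le b$, and that $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $v$. Then w.o.p. $\|\sum X_i\|\lesssim\sqrt{uv}+ub$.

Consequently, if $0\preceq X_i\preceq b\,\mathrm{Id}$ are independent and $\mu=\|\sum\mathbb EX_i\|$, then w.o.p.
$$\Big\|\sum(X_i-\mathbb EX_i)\Big\|\lesssim\sqrt{ub\mu}+ub,\qquad\Big\|\sum X_i\Big\|\lesssim\mu+ub. \tag{7}$$
We also use (7) when the bound $b\ge k^{-O(1)}$ holds only w.o.p. and a bound $k^{O(1)}$ always holds. Truncation then changes the means by a negligible $k^{O(1)}e^{-cu}$. Applied to the individual entries, Bernstein's inequality gives $\|W\|,\|\Sigma\|\lesssim\sqrt u$ w.o.p.

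**Decoupling** (de la Peña and Montgomery-Smith, 1995). If $x$ has independent coordinates, $x'$ is an independent copy, and $N$ has zero diagonal, then
$$\mathbb P(|xNx^T|\ge t)\le C\,\mathbb P(C|xNx'^T|\ge t).$$

**Invertibility** (Basak and Rudelson, 2017, Corollary 1.8). Let a $p\times p$ matrix have i.i.d. entries, each the product of a Bernoulli($q$) variable and an independent centred sub-Gaussian variable of variance at least 1. If $q\ge C(\log p)/p$, the matrix is singular with probability at most $e^{-cpq}$. The constants depend only on the sub-Gaussian norm.

## Appendix B. Proofs of Key Matrix Properties

### B.1 Supporting Estimates

Let $x,y$ be independent row vectors of length at most $Kk$. Suppose their entries are independent, centred, of size $O(s^{-1/2})$, and nonzero with probability $s/k$. Let $N$ be a fixed symmetric matrix with entries bounded by $\beta_0$ and row norms bounded by $\beta_1$. Then w.o.p.
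$$|xNy^T|\lesssim u^2\Big(\frac{\beta_0}{s}+\frac{\beta_1}{\sqrt k}\Big),\qquad |xNx^T-\mathbb E\,xNx^T|\lesssim u^2\Big(\frac{\beta_0}{\sqrt s}+\frac{\beta_1}{\sqrt k}\Big). \tag{8}$$

To see this, put $v=Ny^T$. Bernstein's inequality gives
$$\|v\|\lesssim u\beta_1,\qquad \|v\|_\infty\lesssim u\Big(\frac{\beta_1}{\sqrt k}+\frac{\beta_0}{\sqrt s}\Big),\qquad |xv|\lesssim u\Big(\frac{\|v\|}{\sqrt k}+\frac{\|v\|_\infty}{\sqrt s}\Big).$$
This proves the first bound. For the second, the diagonal part deviates by $O(u\beta_0/\sqrt s)$, by Bernstein's inequality. Decoupling reduces the off-diagonal part to the first bound.

Now fix $U$ with $\|U\|\le1$ and $\|U\|_F^2\le2r$. By (8), w.o.p. $\|w_iU\|^2\lesssim\rho+u^2/\sqrt s\lesssim\rho$. Since $\mathbb EW_I^TW_I=(1-O(\log k/k))\mathrm{Id}$, (7) gives, w.o.p.,
$$\|U^T(W_I^TW_I-\mathrm{Id})U\|\lesssim\sqrt{u\rho}=\varepsilon. \tag{9}$$
In particular, all columns of $W$ have norm $1+O(\varepsilon)$.

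### B.2 Proofs of Lemmas 3 and 4

*Lemma 3.* Put $N=T^TW_I^TW_IT-T^TT$. By (3), we may apply (9) to $U=T\Gamma(T)^{-1/2}$. This gives $\pm N\preceq C\varepsilon\Gamma(T)$. It remains to compare the two values of $\lambda$.

Let $\Pi_0$ project onto the top $r$ right singular vectors of $T$. Applying (9) to each left singular vector gives
$$|\operatorname{tr}N(\mathrm{Id}-\Pi_0)|\lesssim\varepsilon r\lambda(T).$$
Let $\Pi$ be any orthogonal projection of rank $r$, and put $\kappa=\|T(\mathrm{Id}-\Pi)\|_F^2\ge r\lambda(T)$. Let $\Pi'$ project onto the sum of the ranges of $\Pi$ and $\Pi_0$. Then
$$\mathrm{Id}-\Pi=(\mathrm{Id}-\Pi_0)-(\Pi'-\Pi_0)+(\Pi'-\Pi).$$
Each of the last two brackets is a projection $Q$ of rank at most $r$ with $\|TQ\|_F^2\le\kappa$. Hence $|\operatorname{tr}NQ|\lesssim\varepsilon\operatorname{tr}\Gamma(T)Q\le2\varepsilon\kappa$.

Thus $\|W_IT(\mathrm{Id}-\Pi)\|_F^2=(1\pm C\varepsilon)\kappa$ for all $\Pi$ simultaneously. Minimising over $\Pi$ shows that $W_IT$ has rank above $r$ and that $\lambda(W_IT)=(1\pm C\varepsilon)\lambda(T)$. ∎

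For $Y=WT$, we record the consequence
$$P^I:=T\,\Gamma(Y_I)^{-1}T^T=(1\pm C\varepsilon)P(T). \tag{10}$$

*Lemma 4.* By (10), $P(WT)=(1\pm C\varepsilon)WP(T)W^T$. By (3) and (8), the diagonal entries of $WP(T)W^T$ are
$$d_i^2\operatorname{tr}P(T)/k+O(u^2/\sqrt s)\asymp\rho,$$
and its other entries are $O(u^2/s)=O(\varepsilon\rho)$. Now (2) gives (4).

For $T=SW^T$, apply (9) to the span of each pair of rows of $S$. It shows that $TT^T$ has diagonal entries $\asymp1$ and other entries $O(\varepsilon)$. Also $\|T\|^2\lesssim u$, so $\lambda(T)\asymp1/\rho$ and $\Gamma(T)=(1\pm Cu\rho)\lambda(T)\mathrm{Id}$. Therefore $P(T)=(1\pm C\varepsilon)TT^T/\lambda(T)$, and (2) gives (4). The proof for $S^T$ is the same. ∎

### B.3 Proof of Lemma 5

Part (a) is Chernoff's bound.

For (b), condition on all columns except $a$. W.o.p., at most $4K^2s^2$ rows share one of these columns with row $i$. The number of them in $\mathcal C_a$ is binomial with mean $O(s^3/k)=o(h)$, so it is at most $h$ w.o.p.

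For (c), a column meets a given set of $u$ rows twice with probability at most $u^2s^2/k^2$. With $q=\lceil u^2/8\rceil$, the failure probability is at most
$$n^u\binom pq(u^2s^2/k^2)^q\le n^u(8eKk^{-2\gamma})^q\le e^{-u}.\qquad∎$$

### B.4 Proof of Lemma 6

Keep $p+\Delta$ rows of $W_I$, and divide row $i$ by $d_i$. Call the result $Z$. Its entries are i.i.d. with variance $1/k$. It suffices to bound $Z^+$, because we can undo the scaling and pad with zeros.

**Step 1: a resolvent bound.** For a matrix $X$ and $\tau>0$, put
$$g_X(\tau)=\tau(XX^T+\tau^2\mathrm{Id})^{-1}.$$
Suppose $X$ has the same entry distribution as $Z$, and dimensions $n',p'\in[k-1,Kk]$. We claim that if $\tau k\ge u^5+20|n'-p'|$, then w.o.p.
$$\text{all diagonal entries of }g_X(\tau)\text{ and }g_{X^T}(\tau)\text{ are at most }2. \tag{11}$$

We prove this at scale $\tau_j=2^j\tau$ for all submatrices with at most $j$ rows and columns deleted in total, by downward induction on $j$. It is trivial once $\tau_j\ge1$. The induction therefore involves $\exp(O(\log^2k))$ events.

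Let $X'$ be such a submatrix, and let $X''$ be $X'$ without its row $x_i$. The Schur complement formula gives
$$1/g_{X'}(\tau_j)_{ii}=\tau_j+x_iNx_i^T,\qquad N=g_{X''^T}(\tau_j).$$
Since $g(\tau_j)\preceq2g(2\tau_j)$, the induction hypothesis bounds the entries of $N$ by 4. Its squared row norms are then at most $4/\tau_j$. The matrix $N$ is independent of $x_i$, so (8) gives $x_iNx_i^T=\operatorname{tr}N/k+o(1)$.

By interlacing, restoring the row changes this trace by at most $1/\tau_j$. Hence, uniformly in $i$,
$$1/g_{X'}(\tau_j)_{ii}=\zeta+o(1),\qquad \zeta=\tau_j+\operatorname{tr}g_{X'^T}(\tau_j)/k .$$
The traces of $g_{X'}(\tau_j)$ and $g_{X'^T}(\tau_j)$ differ by the difference of the dimensions divided by $\tau_j$, which is at most $k/10$. Therefore
$$\zeta+\frac1{10}\ge\frac{\operatorname{tr}g_{X'}(\tau_j)}k\ge\frac{1-o(1)}{\zeta+o(1)}.$$
So $\zeta\ge0.9$ and $g_{X'}(\tau_j)_{ii}\le2$. The argument for $X'^T$ is identical, which proves (11).

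**Step 2: the smallest singular value.** Split $Z$ into a square block $Z_0$ and a block $Z_1$ of $\Delta$ rows. Put $\tau=\Delta/(u^2k)$ and $N=\tau g_{Z_0^T}(\tau)$. By (11), the entries and squared row norms of $N$ are at most $2\tau$. By (8), each row $x$ of $Z_1$ satisfies $xNx^T\lesssim\tau$. Conditionally on $Z_0$, (7) gives
$$\big\|N^{1/2}\big(Z_1^TZ_1-\tfrac\Delta k\mathrm{Id}\big)N^{1/2}\big\|\le C\big(\sqrt{u\tau\Delta/k}+u\tau\big)\le\frac{\Delta}{2k}.$$
Since $N^{-1}=\mathrm{Id}+\tau^{-2}Z_0^TZ_0$, this yields
$$\mathrm{Id}\preceq\frac{2k}\Delta Z_1^TZ_1+\tau^{-2}Z_0^TZ_0\preceq\tau^{-2}Z^TZ .$$
Thus $Z$ has full column rank and $\|Z^+\|\le1/\tau=o(k)$.

**Step 3: restriction to a support.** Put $\tau'=30\Delta/k$. For every $\sigma\ge\tau$ we have $\sigma^{-2}\le(1+\tau'^2/\tau^2)/(\sigma^2+\tau'^2)$. Therefore
$$(Z^+)^TZ^+\preceq Cu^4\frac k\Delta\,g_Z(\tau')\preceq Cu^4\frac k\Delta\,g,$$
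where $g=g_X(\tau')$ and $X$ is $Z$ without column $a$.

The matrix $g$ is independent of the support $\mathcal C$ of that column. It has diagonal at most 2 by (11), and norm at most $1/\tau'$. By (7), w.o.p.
$$\|g_{\mathcal C\mathcal C}\|=\Big\|\sum_{i\in\mathcal C}g^{1/2}e_ie_i^Tg^{1/2}\Big\|\lesssim\frac{s}{k\tau'}+u\lesssim u .$$
This gives the bound $\alpha=u^5k/\Delta$. ∎

## Appendix C. Proof of Proposition 7

**The graph.** Put $P=P(T)$ and $J=[n]\setminus\{i,j\}$. Then $\omega_{ij}=w_iP^Jw_j^T$, and $P^J$ is independent of $w_i$ and $w_j$. By (2), (4) and (10), $P^J$ has off-diagonal entries $O(\varepsilon\rho)$ and row norms $O(\sqrt\rho)$. Applying (8) to its off-diagonal part gives
$$\omega_{ij}=\sum_aP^J_{aa}w_{ia}w_{ja}+O\Big(\frac{\rho}{us}\Big).$$
Rows with disjoint supports are therefore not adjacent. If $\Omega_i\cap\Omega_j=\{a\}$, the rows are adjacent and
$$\omega_{ij}=(1+O(1/u))P_{aa}w_{ia}w_{ja}. \tag{12}$$
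By Lemma 5(a,b), the sets $\mathcal C_a$ are distinct clusters, and all degrees are at most $4K^2s^2$.

**Every support is found.** Draw $t_0$ vertices independently and uniformly from $\mathcal C_a$. The expected number of their common neighbours outside $\mathcal C_a$ is at most
$$4K^2s^2(2h/s)^{t_0-1}<1.$$
For some tuple, the common neighbourhood thus lies in $\mathcal C_a$. It omits at most $t_0(h+1)$ vertices of $\mathcal C_a$, so Step 2 returns $\mathcal C_a$.

**There are no other clusters.** Let $\mathcal C$ be a cluster. If $|\mathcal C\cap\mathcal C_a|>2h+1$, then every vertex of either set has more than $h$ neighbours in the other. Hence $\mathcal C=\mathcal C_a$.

Suppose instead that $|\mathcal C\cap\mathcal C_a|\le2h+1$ for all $a$. Sample $u$ vertices of $\mathcal C$ without replacement. A given pair in the sample is adjacent with probability $1-O(h/s)$, and then lies in some $\mathcal C_a$. The probability that a third sampled vertex lies in this $\mathcal C_a$ is $O(uh/s)=o(1)$. So, for some sample, $(1-o(1))\binom u2$ distinct columns meet it in exactly two rows. This contradicts Lemma 5(c).

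**The weights.** Let $i,i_0\in\mathcal C_a$. By Lemma 5(b), equation (12) applies to both $\{i,j\}$ and $\{i_0,j\}$ for all but $2h+2$ indices $j\in\mathcal C_a$. The median is therefore $(1+O(1/u))w_{ia}/w_{i_0a}$. The true column has norm $1+O(\varepsilon)$, which completes the proof. ∎

## Appendix D. Proof of Proposition 8

### D.1 Supporting Estimates

Let $F$ be a fixed $p\times p$ matrix with zero diagonal. Then $(w_iF)_a$ is independent of the event $a\in\Omega_i$, so
$$\mathbb E\|(w_iF)_{\Omega_i}\|^2=\frac{sd_i^2}{k^2}\|F\|_F^2. \tag{13}$$

Let $G$ be fixed, with $\|G\|\lesssim\sqrt u$, $G_{aa}\asymp\rho$ and off-diagonal entries at most $\rho/u^2$ in absolute value. By (7), w.o.p. and for every $a$,
$$\sum_{b\in\Omega_i\setminus\{a\}}(|G_{ab}|+|G_{ba}|)\lesssim s\sqrt{u/k}+\rho/u=o(\rho).$$
The off-diagonal part of $G_{\Omega_i\Omega_i}$ therefore has norm $o(\rho)$, and
$$\|(G_{\Omega_i\Omega_i})^{-1}\|\lesssim1/\rho. \tag{14}$$

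### D.2 Main Proof

Let $\mathcal E_t$ be the maximum of $\mathbb E\|\hat W^{I,t}-\bar W^I\|_F^2$ over sets $I$ omitting at most $2(t_1-t)$ rows. All entries of these matrices are bounded, so the squared error is always $O(k^2)$. It suffices to prove
$$\mathcal E_t\le k^{-\gamma/2}\mathcal E_{t-1}+e^{-cu}. \tag{15}$$

Fix $J=I\setminus\{i,j\}$. Put
$$P=P(T),\qquad U=T\Gamma(Y_J)^{-1/2},\qquad D=D^J,\qquad E=\hat W^{J,t-1}-\bar W^J .$$
Then $V=W_IU$ and $UU^T=P^J$. W.o.p., $\|U\|\le2$ and $\|\Phi\|\le\|\Sigma_J\|\lesssim\sqrt u$. Everything in Steps 1–3 depends only on the rows in $J$.

**Step 1: $X=DU$ is feasible.** Put $G^0=U\Phi^T=P^JW_J^T\Sigma_J$. Column $a$ of $W_J^T\Sigma_J$ equals $c_ae_a+x$, where $c_a\asymp1$ by Lemma 5(a), and
$$x=\sum_{l\in J}\sum_{b\ne a}\Sigma_{la}w_{lb}e_b .$$
Given column $a$ of $W_J$, these summands are independent, centred and of size $O(1/s)$. Each coordinate of $x$ has variance $O(1/k)$. Bernstein's inequality gives
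$$\|P^{1/2}x\|\lesssim\sqrt{u\rho},\qquad\|Px\|_\infty\lesssim\sqrt{u\rho/k}+u\rho/s\le\varepsilon\rho .$$
By (2) and (10), $G^0_{ba}=c_aP_{ba}+O(\varepsilon\rho\sqrt u)$. So $G^0_{aa}\asymp\rho$, and the other entries are $O(\rho u^{-5/2})$. For large $C_0$, the matrix $DU$ satisfies (6) with a factor 2 to spare.

**Step 2: the fitted matrix is close.** Take $N_a=\|X\|^2(Ee_a)(Ee_a)^T$ in (5). This shows that $\nu_J(EX)\le\|X\|\|E\|_F$ for every $X$. Applying Lemma 6 to the eigenvectors of the blocks $N_a$ shows that $\|W_J^-Z\|_F^2\lesssim\alpha\,\nu_J(Z)^2$ for every $Z$.

The residual at $DU$ is $-EDU$. Hence the minimiser $X$ satisfies $\nu_J(V_J-\hat W^{J,t-1}X)\lesssim\|E\|_F$. Moreover,
$$W_JD^{-1}(X-DU)=(\hat W^{J,t-1}X-V_J)-EX .$$
Multiplying by $DW_J^-$ gives
$$\|X-DU\|_F^2\lesssim\alpha\|E\|_F^2 .$$

**Step 3: separating the column scales.** Let $\Lambda=\operatorname{diag}(G^0_{aa}/G_{aa})$, so that $\Lambda_{aa}\asymp1$. The matrix $F=G^0-\Lambda G$ has zero diagonal. With $F'=G^0-D^{-1}G=D^{-1}(DU-X)\Phi^T$, we have
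$$F=F'-\operatorname{diag}(F'_{aa}/G_{aa})\,G .$$
Since $\|G\|,\|\Phi\|\lesssim\sqrt u$, it follows that
$$\|F\|_F^2\lesssim u^2\rho^{-2}\alpha\|E\|_F^2. \tag{16}$$

**Step 4: the omitted rows.** We have $v_i\Phi^T=w_iG^0=w_i\Lambda G+w_iF$. Therefore
$$\tilde w_i=(w_i\Lambda)_{\Omega_i}+\zeta_i^J,\qquad\zeta_i^J=(w_iF)_{\Omega_i}(G_{\Omega_i\Omega_i})^{-1}.$$
Extend $\zeta_i^J$ by zero outside $\Omega_i$. Redefine it as zero if an event from Steps 1–3 fails, or if (14) fails for row $i$. It is independent of row $j$. By (13), (14) and (16),
$$\mathbb E\sum_{a\in\Omega_j}(\zeta^J_{ia})^2=\frac sk\,\mathbb E\|\zeta_i^J\|^2\lesssim\frac{s^2u^2\alpha}{k^3\rho^4}\,\mathcal E_{t-1}. \tag{17}$$

The same matrix $\Lambda$ serves rows $i$ and $j$, so it cancels from their ratios. W.o.p.,
$$\big|\theta_{ija}-|w_{ia}/w_{ja}|\big|\lesssim\sqrt s\,(|\zeta^J_{ia}|+|\zeta^J_{ja}|).$$
Indeed, if the right side is below a small constant, the denominator $\tilde w_{ja}$ has size $\asymp s^{-1/2}$. Otherwise the bound holds because both ratios lie in $[0,C_0]$.

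The entries of $\bar W^I$ are $\Sigma_{ia}\operatorname{mean}_{j\in\mathcal C_a\cap I}|w_{ia}/w_{ja}|$. Jensen's inequality and Lemma 5(a) now give, w.o.p.,
$$\|\hat W^{I,t}-\bar W^I\|_F^2\lesssim\frac1s\sum_{i\ne j}\ \sum_{a\in\Omega_j}\big(\zeta_{ia}^{I\setminus\{i,j\}}\big)^2 .$$
By (17), the expectation of the right side is at most
$$C\frac{su^2\alpha}{k\rho^4}\,\mathcal E_{t-1}=C\frac{su^{35}}{\Delta}\,\mathcal E_{t-1}=o(k^{-\gamma/2})\,\mathcal E_{t-1}.$$
The exceptional events contribute $O(k^2)e^{-cu}$. This proves (15). ∎

## Appendix E. Proofs of Theorems 9 and 10

### E.1 A Supporting Lemma

**Lemma 12 (Conditioning of the Derivative).** Let $T$ be fixed and flat, let $U_0=T\Gamma(T)^{-1/2}$, and let $W$ be a layer of surplus at least $sk^\gamma$. With probability $1-O(k^{-6})$,
$$\|E\|_F+\|H\|_F\le k^7\|EU_0+WH\|_F$$
for all $H$, and all $E$ that are supported on the support of $W$ and vanish at one position of each $\mathcal C_a$.

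*Proof.* Put $P=U_0U_0^T$. On the fixed space $\mathcal H=\{H:HU_0^T\text{ has zero diagonal}\}$, define the quadratic forms
$$f_i(H)=\|(w_iHU_0^T)_{\Omega_i}\|^2,\qquad q_i(H)=\operatorname{dist}\big(w_iH,\ \text{row space of }(U_0)_{\Omega_i}\big)^2 .$$
We identify these forms with positive semidefinite operators, and put $Q_I=\sum_{i\in I}q_i$. By (13), $\mathbb Ef_i\preceq Csk^{-2}\mathrm{Id}$.

Orthogonal projection gives $w_iH=x_iU_0+z_i$. Here $\|z_i\|^2=q_i(H)$, and $x_i$ is supported on $\Omega_i$, where it equals $(w_iHU_0^T)_{\Omega_i}(P_{\Omega_i\Omega_i})^{-1}$. By (14), $\|x_i\|^2\lesssim\rho^{-2}f_i(H)$. Stack these rows and apply $W_I^-$. For $I$ omitting at most $\log k$ rows, Lemma 6 gives, w.o.p.,
$$\mathrm{Id}\preceq C\alpha\rho^{-2}\sum_{i\in I}f_i+2k^2Q_I. \tag{18}$$

Put $\mathcal N_I=(\mathrm{Id}+k^{10}Q_I)^{-1}$. Then $\mathcal N_I\preceq\mathcal N_{I\setminus\{i\}}$, and the latter is independent of $f_i$. Also $\operatorname{tr}Q_I\mathcal N_I\le k^{-10}\dim\mathcal H\lesssim k^{-8}$. Take the trace of (18) against $\mathcal N_I$, and then the expectation:
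$$\mathbb E\operatorname{tr}\mathcal N_I\le C\frac{su^{19}}\Delta\max_{i\in I}\mathbb E\operatorname{tr}\mathcal N_{I\setminus\{i\}}+Ck^{-6}.$$
The coefficient is at most $k^{-\gamma/2}$, and every trace is $O(k^2)$. After $\lceil16/\gamma\rceil$ iterations, we obtain $\mathbb E\operatorname{tr}\mathcal N_{[n]}\lesssim k^{-6}$. With probability $1-O(k^{-6})$, this trace is below $1/2$, and then $Q_{[n]}\succeq k^{-10}\mathrm{Id}$.

Now let $Z=EU_0+WH$. Write $H=H'+\Theta U_0$, with $H'\in\mathcal H$ and $\Theta$ diagonal, and put $E'=E+W\Theta$. Then $Z=E'U_0+WH'$, so
$$\|Z\|_F^2\ge Q_{[n]}(H')\ge k^{-10}\|H'\|_F^2 .$$
By (14) and $\|W\|\lesssim\sqrt u$,
$$\|E'\|_F\lesssim\rho^{-1/2}\|E'U_0\|_F\lesssim u^4k^5\|Z\|_F .$$
The vanishing entries of $E$ give $\|\Theta\|_F\lesssim\sqrt s\,\|E'\|_F$. Combining these bounds proves the lemma. ∎

### E.2 Removing Successive Factors

Consider the *ideal run* of Algorithm 4, in which each estimate is replaced by the exact factor with unit columns. We bound the failure probability of every step on its ideal input, and then take a union bound.

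Suppose the current matrix is $WT$, with any scalar absorbed into $T$. The ideal output is $WD^{-1}\Pi$, where $D$ contains the column norms of $W$ and $\Pi$ is a signed permutation. The fresh randomisation in Algorithm 3 makes $\Pi$ uniform and independent of all factors, whatever ordering Algorithm 1 produced. We may thus apply Proposition 8 to the pair $W\Pi$, $\Pi^TT$.

The next matrix is $\Pi^TDT$. Here $D=\mathrm{Id}+O(\varepsilon)$ w.o.p., and $D$ is independent of the factors in $T$. Conditionally on the removed factors and permutations, the next factor is therefore a multiple of a layer.

By Assumption 2, $\operatorname{rank}S\ge k/K^2>r$. Lemma 3 preserves rank above $r$ under multiplication by a layer on either side. While $\ell<L$, the matrix behind $A_\ell$ is $A_{\ell+1}$ times an independent matrix of rank above $r$. It is flat by Lemma 4. The same holds on the right side.

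Finally, $R'$ is a multiple of $WSW'^T$ for conditionally independent layers $W,W'$. The second part of Lemma 4 applies to $R'$ and to $R'^T$.

Thus every step receives, w.o.p., a layer times an independent flat matrix. All constants are independent of the depth.

### E.3 Proof of Theorem 10

Replace Algorithm 3 by the following procedure. Run Algorithm 1, apply a random signed permutation, multiply by $(sn\,\mathbb E\xi^2/k)^{1/2}$, and round to the nearest integers. By Proposition 7, this returns the integer factor exactly, up to a signed permutation. Section E.2 then applies with $D$ a scalar.

Each factor has full column rank w.o.p., by the invertibility theorem in Appendix A. The total failure probability is at most $(L+M)e^{-cu}\le\exp(-s^{\gamma/200})$.

On success, every intermediate matrix is a product of the remaining factors, up to signed permutations, and so has polynomial bit size. Each value of $\lambda$ is needed only to relative accuracy $\varepsilon$, and Algorithm 1 examines $n^{t_0}$ tuples. The running time is therefore polynomial. ∎

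### E.4 Proof of Theorem 9

**One factor, from exact data.** By Propositions 7 and 8 and Markov's inequality, $\|\hat W-\bar W^{[n]}\|_F\le k^{-12}$ with probability $1-O(k^{-4})$.

Write $V=WU$. By Lemma 3, $U$ equals $U_0$ times a matrix whose singular values are $1+O(\varepsilon)$. Choose a diagonal matrix $D'$ so that $WD'^{-1}$ agrees with the frozen entries of $\hat W$. Then $D'_{aa}\asymp1$, and $z_*=(WD'^{-1},D'U)$ solves $\Psi(z)=V$.

Lemma 6 gives $\|\hat W^+\|\lesssim k$, so $\|z_0-z_*\|_F\le k^{-10}$. By Lemma 12, the smallest singular value of $\Psi'(z_*)$ is at least $k^{-8}$.

The map $\Psi$ is quadratic and $\Psi'$ is 2-Lipschitz. Hence $\|\Psi'(z_0)^+\|\le2k^8$, and the next iterate $z_+$ satisfies
$$z_+-z_*=\Psi'(z_0)^+\Big(\Psi'(z_0)-\Psi'\big(\tfrac{z+z_*}2\big)\Big)(z-z_*).$$
If $\|z-z_*\|_F\le k^{-10}$, the error is multiplied by at most $8k^{-2}\le1/2$.

**Cost.** Algorithm 2 solves $k^{O(1/\gamma)}$ convex programs. By a Schur complement, each is a semidefinite program of polynomial size. On the good event, its variables may be bounded by $k^{O(1)}$, and Step 1 of Appendix D.2 provides a feasible ball of radius $k^{-O(1)}$.

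The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point within $2^{-k}$ of the optimum in polynomial time. We stop it if it exceeds this time. Its output depends only on the rows in $J$, and its tolerance is absorbed by the last term of (15). The whitening matrices may also be approximate, since the proofs use only $V=WU$, the bound $\|V_J\|\lesssim1$ and the comparison in Lemma 3.

**Propagation of errors.** There are $O(k)$ factors. On the good event, each has norm $k^{O(1)}$ and, by Lemma 3, changes $\lambda$ by at most a polynomial factor. Every ideal input $Y$ thus satisfies $\|Y\|\le2^{k^2}$ and $\lambda(Y)\ge2^{-k^2}$.

Given $T$ and the grid offset, row $i$ of $Y^\circ$ is a function of $w_i$ alone. All independence used in Propositions 7 and 8 therefore persists for $Y^\circ$. Rounding perturbs their whitened identities by $O(2^{-k})$, which their error terms absorb.

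Except with probability $2^{-k}$, no entry of an ideal input lies within $2^{-2k^3}$ of a rounding boundary. Suppose an actual input has error $\delta<2^{-2k^3}$. It then has the same rounding as the ideal input, so Steps 2 and 3 of Algorithm 3 return the same results.

In Step 4, the input error adds at most $2^{O(k^2)}\delta$ to each iterate. After $N$ iterations, the estimated factor and the next input therefore have error at most $2^{O(k^2)}(\delta+2^{-N})$. By induction over the factors, all errors, including those of $R'$ and $\hat S$, are at most $2^{O(k^3)-N}$. For $N=k^4+\lceil\log_2(1/\eta)\rceil$, this is below both $\eta$ and $2^{-2k^3}$.

The good event does not depend on $\eta$, and it fails with probability $O(k\cdot k^{-4})\le1/k$. ∎

## Appendix F. Proof of Theorem 11

**(a)** Draw $S$ uniformly from a small ball around $\frac32\mathrm{Id}$, on which Assumption 2 holds. Condition on the supports and on the estimator's randomness. By Chernoff's bound, except with probability $e^{-k}$, the sparse factors have $N\ge(L+M)sk/2$ nonzero entries in total. The $N+k^2$ remaining parameters have a joint density.

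These parameters map polynomially into the $n_0\times m_0$ matrices of rank at most $k$, a variety of dimension $k(n_0+m_0-k)$. Outside a null set, the map has locally constant rank. Its fibres there are manifolds of dimension at least
$$N-k(n_0+m_0-2k)\ge(L+M)sk/6>(L+M)Kk ,$$
because $n_0+m_0-2k$ is the total surplus.

An equivalence class is a semialgebraic set of dimension at most $(L+M)Kk$. The estimator is constant on each fibre, so it is correct only on a null subset of that fibre. By the constant rank theorem and Fubini's theorem, its conditional success probability is zero. Its average success probability over $S$ is thus at most $e^{-k}$, and the same bound holds for some $S$.

The total surplus is always at most $2Kk$, which gives the last assertion.

**(b)** The first column of $A_\ell$ vanishes with probability at least $e^{-2Ks}$, independently over $\ell$. With probability $1-o(1)$, this happens for some $\ell<L$. Condition on the first such $\ell$, and on everything except the first row of $A_{\ell+1}$.

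That row retains its distribution and has no effect on $R$. Its number of nonzero entries takes any given value with probability $O(s^{-1/2})$. The number of nonzero entries of $A_{\ell+1}$ is invariant under equivalence, so the estimator succeeds with probability $o(1)$. ∎

## References

- A. Agarwal, A. Anandkumar and P. Netrapalli. A clustering approach to learning sparsely used overcomplete dictionaries. *IEEE Trans. Inf. Theory*, 2017.
- S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014.
- S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.
- D. Ba. Deeply-sparse signal representations. arXiv:1807.01958, 2018.
- A. Basak and M. Rudelson. Invertibility of sparse non-Hermitian matrices. *Adv. Math.*, 2017.
- Z. Che and P. Lopatto. Universality of the least singular value for sparse random matrices. *Electron. J. Probab.*, 2019.
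- M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.
- M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- P. De Handschutter, N. Gillis and X. Siebert. A survey on deep matrix factorizations. *Comput. Sci. Rev.*, 2021.
- V. de la Peña and S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 1995.
- L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Spectral statistics of Erdős–Rényi graphs I: local semicircle law. *Ann. Probab.*, 2013.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
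- F. Malgouyres and J. Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. *SIAM J. Math. Data Sci.*, 2019.
- T. Mu. Sparsity induced identifiability in matrix tri-factorisation. arXiv:2607.27507, 2026.
- B. Neyshabur and R. Panigrahy. Sparse matrix factorization. arXiv:1311.3315, 2013.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- L. Zheng, E. Riccietti and R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. *SIAM J. Math. Data Sci.*, 2023.
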